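# The Price of an Unbiased Two-Sample Test under Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Importance weights remove selection bias from a two-sample statistic, but they also destroy the exchangeability that makes permutation tests exact. We ask whether a test for equality of two counterfactual distributions, with known weights, can still be *exact* (rejection probability $\alpha$ under every null) or *unbiased* (in addition, power at least $\alpha$ under every alternative). The answer depends on the largest possible weight $B$. If $B$ is finite, there are tests that are unbiased at every sample size and asymptotically equivalent to the oracle-calibrated weighted MMD test. If $B$ is infinite, every exact test has power exactly $\alpha$. To connect these cases, let $\sigma^2$ bound the second moment of the weights, and put $m=n/\sigma^2$ and $M=n/B$. For $s$-smooth outcomes in dimension $d$, we prove that the minimax separation rate of exact tests, and of unbiased tests, is
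$$m^{-2s/(4s+d)}+(mM)^{-s/(3s+d)}+M^{-1}.$$
Tests that may be conservative pay only the first term, while rejection sampling cannot do better than $M^{-2s/(4s+d)}$.

## 1 Introduction

When a test supports a decision, its nominal level should describe how it behaves. A randomized permutation test does this perfectly: if two samples share a distribution, it rejects with probability $\alpha$, whatever that distribution is. A test that falls below $\alpha$ at some null also falls below $\alpha$ at nearby alternatives, where it detects a real effect less often than a rule that ignores the data.

Bellot and van der Schaar [4] extended the maximum mean discrepancy (MMD) test [6] to samples distorted by selection bias. They reweight the observations, obtaining the weighted MMD (WMMD), and use permutations to calibrate it in their experiments. Their null hypothesis equates two *reweighted* distributions, however, and does not make the observations exchangeable. The weights give an unbiased estimate. Can they also give an unbiased test?

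Consider a training programme that assigns 99% of applicants by a fair coin and admits the other 1% with probability $1/100$. An analyst can restore exchangeability by rejection sampling, keeping each person with probability proportional to their weight [18]. This gives an exact test but keeps only 2% of the data. For a centred outcome unrelated to assignment, the estimated effect then has about forty times the variance of the weighted estimate. We want to know how much of this loss is necessary.

**Contributions.** We give three answers for known propensity scores.

1. With bounded weights, none of the loss is necessary to first order. There are finite-sample unbiased tests with the same local power as the ideally calibrated WMMD test (Theorem 1).
2. With unbounded weights, every exact or unbiased test is trivial, even if the covariate distribution is known (Theorem 2).
3. When the weights may grow with the sample size, we find the minimax cost of exactness up to constants. It has three regimes (Theorem 3).

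## 2 Background

We observe $n$ independent copies of $(X,T,Y)$, where $T\in\{0,1\}$ and $Y=TY^1+(1-T)Y^0$. We assume ignorability, $(Y^0,Y^1)\perp\!\!\!\perp T\mid X$, and that $e(x)=\Pr(T=1\mid X=x)\in(0,1)$ is known. Let $\mathcal P$ be the convex set of all laws of $(X,T,Y)$ with this propensity score. The hypotheses are
$$\mathcal H_0:P_{Y^1}=P_{Y^0}\qquad\text{versus}\qquad\mathcal H_1:P_{Y^1}\ne P_{Y^0}.$$
Define the signed weight and its largest possible magnitude by
$$V=\frac{T}{e(X)}-\frac{1-T}{1-e(X)},\qquad B=\sup_x\max\Big\{\frac1{e(x)},\frac1{1-e(x)}\Big\}.$$
Then $\mathbb E[V\mid X]=0$, and the signed measure $\Delta_P=P_{Y^1}-P_{Y^0}$ satisfies
$$\int f\,d\Delta_P=\mathbb E_P[Vf(Y)]\quad\text{for bounded }f.\tag{1}$$
So $\mathcal H_0$ is a linear constraint on $P$. For signed measures, $\|\cdot\|$ is the total variation norm, which equals the $L^1$ norm of a density.

### 2.1 Preliminaries on Exact and Unbiased Tests

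A test is a function $\phi$ of the data with values in $[0,1]$, read as a rejection probability. Fix $\alpha\in(0,1)$. On a submodel of $\mathcal P$, a test

- has **level** $\alpha$ if $\mathbb E_P\phi\le\alpha$ for all nulls;
- is **exact**, or similar, if $\mathbb E_P\phi=\alpha$ for all nulls;
- is **unbiased** if it has level $\alpha$ and $\mathbb E_P\phi\ge\alpha$ for all alternatives.

On a convex submodel that contains an alternative $P_1$, every unbiased test is exact. Indeed, for a null $P_0$ and $t\in(0,1]$, the law $(1-t)P_0+tP_1$ is an alternative, and power is continuous in $t$.

*Rejection sampling* keeps each pair $(T_i,Y_i)$ with probability $|V_i|/B$. It produces samples from $P_{Y^1}$ and $P_{Y^0}$, each of expected size $n/B$.

## 3 Unbiased Importance Weighted Tests

Let $k$ be a measurable kernel with $k(y,y)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_k$. Fix a measurable function $g$ from covariates to the unit ball of $\mathcal H_k$, and put
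$$\xi_i=V_i\{k(Y_i,\cdot)-g(X_i)\},\qquad \widehat{\mathrm{WMMD}}=\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|_{\mathcal H_k}.$$
By (1), $\|\mathbb E\xi\|=\mathrm{MMD}(P_{Y^1},P_{Y^0})$. The choice $g=0$ gives the inverse propensity form of the statistic in [4], with its diagonal terms retained. Other choices add a regression adjustment.

Under a null $P_0$, the statistic $n\widehat{\mathrm{WMMD}}{}^2$ converges in law to $\|G\|^2$, where $G$ is centred Gaussian with the covariance of $\xi$. Let $q_\alpha(P_0)$ be the upper $\alpha$ quantile of this limit. Proofs of the results below are in Supplement A.

### 3.1 Bounded and unbounded weights

**Theorem 1** (Unbiasedness at no first-order cost). *Suppose $B<\infty$. There are tests $\phi_n$, each unbiased on $\mathcal P$, with the following properties.*

1. *For every null $P_0$ with $\mathbb E_{P_0}\|\xi\|^2>0$,*
$$\phi_n-\mathbf 1\{n\widehat{\mathrm{WMMD}}{}^2>q_\alpha(P_0)\}\to0$$
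*in probability, under $P_0$ and under every contiguous sequence of alternatives.*
2. *The power tends to one at every fixed law with nonzero MMD.*

The tests do not depend on $P_0$. The proof writes a smoothed WMMD test as a mixture of exponentials, and replaces each exponential by a product over observations whose expectation is known in closed form.

Boundedness is necessary.

**Theorem 2** (Power of any exact test). *Fix the law $\lambda$ of $X$, and let $B_\lambda\le\infty$ be the essential supremum of $|V|$. Let $\phi$ be exact on the laws in $\mathcal P$ with covariate law $\lambda$. Then every such law $P$ satisfies*
$$|\mathbb E_P\phi-\alpha|\le\tfrac12\big\{\exp(n\|\Delta_P\|/B_\lambda)-1\big\}.$$
*In particular, if $B_\lambda=\infty$, every exact test and every unbiased test has power identically $\alpha$.*

The bound does not depend on how rarely the large weights occur. Power is a polynomial in $P$, so exactness extends from probability measures to *signed* measures that satisfy the null constraint. A signed perturbation of norm about $\|\Delta_P\|/B_\lambda$, placed where the weights are largest, turns any alternative into such a measure.

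### 3.2 An explicit unbiased test

Choose an integer $J$ with $2^{1-J}\le\alpha$ and a constant $A\ge4$. Form $J+1$ disjoint blocks of $N=\lfloor n/(J+1)\rfloor\ge1$ observations.

1. From block 0, compute a bounded witness function $f$ and a scale $H>0$ with $H\ge AB\|f\|_\infty$.
2. In each other block, run the walk $W_t=H^{-1}\sum_{i\le t}V_if(Y_i)$. Stop when $|W_t|>1-1/A$ or $t=N$. The final value $W$ lies in $[-1,1]$. Draw a random sign with mean $W$.
3. Reject if all $J$ signs agree. Otherwise reject with probability $(\alpha-2^{1-J})/(1-2^{1-J})$.

**Proposition 1.** *This test is unbiased on $\mathcal P$. Given block 0, it rejects with probability at least $1-2J/A$ whenever*
$$N\int f\,d\Delta_P\ge2H\qquad\text{and}\qquad N\operatorname{Var}(Vf(Y))\le H^2/A^2.\tag{2}$$

The next theorem shows that a clipped histogram witness makes this test rate optimal.

### 3.3 The minimax price

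Let $Y\in[0,1]^d$, and let the range of $e$ be $[1/B,1-1/B]$. Fix $s,R>0$. Let $\mathcal P_s$ be the convex set of $P\in\mathcal P$ satisfying two conditions.

- $\Delta_P$ has a density in the Hölder ball of smoothness $s$ and radius $R$. That is, with $r=\lceil s\rceil$, its derivatives of order at most $r-1$ are bounded by $R$, and those of order $r-1$ are $(s-r+1)$-Hölder with constant $R$.
- $\mathbb E_P[V^2\mathbf 1\{Y\in I\}]\le\sigma^2\operatorname{vol}(I)$ for all measurable $I$.

Fix $\beta\in(0,1-\alpha)$. The *critical separation* of a family of tests is the infimum of those $\varepsilon$ for which some member has power at least $1-\beta$ at every $P\in\mathcal P_s$ with $\|\Delta_P\|\ge\varepsilon$. Put
$$m=n/\sigma^2,\qquad M=n/B.$$
These are the effective sample sizes of weighting and of rejection sampling.

**Theorem 3** (Minimax separation rates). *Let $8\le\sigma^2\le B\le n$. The following hold with constants depending only on $s,R,d,\alpha,\beta$.*

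1. *For tests that are exact on $\mathcal P_s$, and for tests that are unbiased on $\mathcal P_s$, the critical separation is of order*
$$\varepsilon^*=\max\big\{m^{-2s/(4s+d)},\ (mM)^{-s/(3s+d)},\ M^{-1}\big\}.$$
*It is attained by a test that is unbiased on all of $\mathcal P$.*
2. *For tests of level $\alpha$ on $\mathcal P_s$, it is of order $m^{-2s/(4s+d)}$.*
3. *For tests of level $\alpha$ on $\mathcal P_s$ that use only the output of rejection sampling, it is at least of order $M^{-2s/(4s+d)}$.*

Thus exactness is free, in rate, if and only if $M\gtrsim m^{(2s+d)/(4s+d)}$. Below this threshold the middle term dominates, until $M$ falls to $m^{s/(2s+d)}$. From there on, the rate depends only on $n/B$. The optimal unbiased test improves on the rate of rejection sampling whenever $M\to\infty$ and $m/M\to\infty$.

## 4 Relationships to Permutation Tests and Other Tests

With a known propensity score, resampling the treatments gives finite-sample tests of $Y\perp\!\!\!\perp T\mid X$ [17, 5], including recent kernel tests [14]. That null is stronger than ours, since it excludes effects that cancel across covariate values. Kernel tests for the marginal null [4, 15, 12] rely on asymptotic justification.

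The closest finite-sample method is that of Thams et al. [18], who test under a known distributional shift by resampling and obtain finite-sample level from a rejection sampler. Theorem 3 quantifies what that reduction loses. Without weights, permutation tests attain minimax rates [9], so exactness is free. To our knowledge, neither its cost under weighting nor the two additional terms in $\varepsilon^*$ have been identified before.

**Related work.** Romano and Wolf [16] combine finite-sample validity with asymptotic efficiency for a bounded mean, and betting gives other finite-sample procedures [19]. These bound the error probability by $\alpha$ and do not assert unbiasedness. Theorem 2 differs from the Bahadur–Savage impossibility [3] because consistent conservative tests can still exist. For example, if $\lambda$ is known, $g=0$ and $\mathbb EV^2<\infty$, one may reject when $n\widehat{\mathrm{WMMD}}{}^2>\mathbb EV^2/\alpha$. The nearest precedent for Theorem 2 is Hoeffding's work on bounded completeness under moment constraints [7]. Analytic continuation in the study of similar tests goes back at least to Linnik [20].

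Several tools in our proofs are borrowed. Products like those in Theorem 1 appear in McLeish's proof of the martingale central limit theorem [13]. Lehmann [11] obtained unbiased nonparametric tests by reduction to coin flips. Learning a witness on a separate block is used in [10]. Random-sign alternatives, histogram approximation and the exponent $2s/(4s+d)$ are classical [8, 2].

## 5 Examples

The examples below are analytic; we report no simulations.

### 5.1 Gaussian confounders

The synthetic design of [4] has $X\mid T=0\sim\mathcal N(0,I)$, with a different mean or variance when $T=1$. The log odds of treatment are then unbounded, so $B_\lambda=\infty$. Under i.i.d. sampling from this design, Theorem 2 shows that no calibration of any statistic is both exact and nontrivial, even with the true weights. Any level $\alpha$ test with power above $\alpha$ at one alternative has power below $\alpha$ at another.

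### 5.2 Rare large weights

Take $s=d=1$, bounded $\sigma$ and $B=n^a$. Table 1 gives the exponent $x$ in the separation $n^{-x}$.

| $a$ | 2/5 | 1/2 | 2/3 | 4/5 |
|---|---|---|---|---|
| Level $\alpha$ on $\mathcal P_s$ | 2/5 | 2/5 | 2/5 | 2/5 |
| Exact or unbiased | 2/5 | 3/8 | 1/3 | 1/5 |
| Rejection sampling, at best | 6/25 | 1/5 | 2/15 | 2/25 |

Table 1: Separation exponents from Theorem 3 (higher is better).

## 6 Conclusions

For a given design, nontrivial unbiased tests of counterfactual equality exist precisely when the weights are bounded. They can match the WMMD test to first order, and Theorem 3 gives their cost when the bound is large. Our tests are randomized and require known weights. Theorem 1 does not say how large $n$ must be for the equivalence to be useful. The test of Theorem 3 uses $s$, $R$ and $\sigma$ to achieve its power, although it remains unbiased if they are misspecified.

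## Supplement A: Proofs

### A.1 Proof of Theorem 1

**Step 1: a smooth target test.** Fix an orthonormal basis of $\mathcal H_k$ and an integer $p\ge1$. Let $z_i\in\mathbb R^p$ hold the first $p$ coordinates of $\xi_i$, padded with zeros if necessary. Then $|z_i|\le2B$. Put
$$S=\frac1{\sqrt n}\sum_iz_i,\quad \hat\Sigma=\frac1n\sum_iz_iz_i^\top,\quad \theta=\sqrt n\,\mathbb E_Pz,\quad \Sigma_P=\mathbb E_Pzz^\top.$$
Under every null, $\theta=0$. Both matrices lie in the compact set $\mathcal K$ of positive semidefinite matrices with trace at most $4B^2$.

Let $G_\Sigma\sim\mathcal N(0,\Sigma)$ and $f_c(x)=\{1+e^{p(|x|^2-c)}\}^{-1}$. The equation $\mathbb Ef_c(G_\Sigma)=1-\alpha$ has a unique solution $c_p(\Sigma)$, which is continuous on $\mathcal K$. We will approximate, uniformly over datasets, the test
$$\psi_p=1-f_{c_p(\hat\Sigma)}(S).$$

**Step 2: a mixture of exponentials.** Fix $0<\eta<(1-\alpha)/4$. By Stone–Weierstrass, the functions $\Sigma\mapsto e^{-\operatorname{tr}(\Omega\Sigma)}$, with $\Omega$ positive semidefinite, span a dense subspace of $C(\mathcal K)$. Also, $f_c(x)$ is Lipschitz in $c$, uniformly in $x$. A partition of unity in $c$ therefore gives finitely many numbers $c_l$ and functions $w_l\ge0$ in this span such that
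$$F(x,\Sigma)=\eta e^{-|x|^2}+\sum_lw_l(\Sigma)f_{c_l}(x)$$
is within $2\eta$ of $f_{c_p(\Sigma)}(x)$ everywhere.

Each $f_c$ is an even Schwartz function. Hence
$$F(x,\Sigma)=\int\cos\langle u,x\rangle\,e^{-\operatorname{tr}(\Omega\Sigma)}\,d\nu(u,\Omega)$$
for a finite signed measure $\nu$ that involves finitely many $\Omega$ and has finite absolute moments of all orders in $u$. With $Q=\operatorname{tr}(\Omega\Sigma)+u^\top\Sigma u/2$, define
$$\bar F(\theta,\Sigma)=\mathbb EF(\theta+G_\Sigma,\Sigma)=\int\cos\langle u,\theta\rangle\,e^{-Q}\,d\nu.$$
Then $|\bar F(0,\Sigma)-(1-\alpha)|\le2\eta$.

Anderson's inequality [1] states that translating a centred Gaussian cannot increase the probability of a symmetric convex set. Integrating over level sets gives $\mathbb Ef_c(\theta+G_\Sigma)\le\mathbb Ef_c(G_\Sigma)$. Moreover,
$$\mathbb Ee^{-|\theta+G_\Sigma|^2}=\det(I+2\Sigma)^{-1/2}e^{-\theta^\top(I+2\Sigma)^{-1}\theta}.$$
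So there is $c_0>0$ such that, for all $\theta$ and $\Sigma\in\mathcal K$,
$$\bar F(0,\Sigma)-\bar F(\theta,\Sigma)\ge c_0\min(1,|\theta|^2).\tag{3}$$

**Step 3: the test.** In Steps 3 and 4, implied constants do not depend on $n$, $P$ or the data. Put $a_j=\langle u,z_j\rangle/\sqrt n$ and $q_j=z_j^\top\Omega z_j/n+a_j^2/2$. Define
$$U=\int_{|u|\le n^{1/8}}\Big\{\prod_{j=1}^n(1-q_j)-\operatorname{Re}\prod_{j=1}^n(1-q_j+\mathrm ia_j)\Big\}\,d\nu.$$
On this range of $u$, for large $n$,
$$\log(1-q_j+\mathrm ia_j)=\mathrm ia_j-z_j^\top\Omega z_j/n+O\big((1+|u|)^3n^{-3/2}\big),$$
$$\log(1-q_j)=-q_j+O\big((1+|u|)^4n^{-2}\big).$$
Sum over $j$, exponentiate, and use the moments of $\nu$ to control the errors and the omitted tail. For every dataset this gives
$$U=\bar F(0,\hat\Sigma)-F(S,\hat\Sigma)+O(n^{-1/2}).\tag{4}$$
Thus $|U-(\psi_p-\alpha)|\le5\eta$ for large $n$. With $\alpha'=\min(\alpha,1-\alpha)$, the statistic
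$$\phi=\alpha+\frac{U}{1+5\eta/\alpha'}$$
lies in $[0,1]$ and satisfies $|\phi-\psi_p|\le10\eta/\alpha'$.

**Step 4: unbiasedness.** Evaluate $Q$ at $\Sigma_P$, and let $\chi(t)=\operatorname{Re}(1-Q/n+\mathrm it/n)^n$. By independence,
$$\mathbb E_PU=\int_{|u|\le n^{1/8}}\{\chi(0)-\chi(\langle u,\theta\rangle)\}\,d\nu.\tag{5}$$
This is exactly zero when $\theta=0$. We show that it is nonnegative for all $P$ once $n$ is large.

We have $\bar F(0,\cdot)\ge(1-\alpha)/2$. The bounded function $F(x,\Sigma)$ tends to zero as $|x|\to\infty$, uniformly in $\Sigma$, and $\mathbb E_P|S-\theta|^2\le4B^2$. By Chebyshev's inequality there is $R_0\ge1$, independent of $n$ and $P$, such that $\mathbb E_PF(S,\hat\Sigma)\le(1-\alpha)/4$ when $|\theta|>R_0$. For these $\theta$, (4) gives $\mathbb E_PU>0$ for large $n$.

Now let $|\theta|\le R_0$. The function $\chi$ is even. For $|u|\le n^{1/8}$ and $|t|\le R_0|u|$,
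$$\chi''(t)=-\Big(1-\frac1n\Big)\operatorname{Re}\Big(1-\frac Qn+\frac{\mathrm it}n\Big)^{n-2}=-e^{-Q}\cos t+O\big((1+|u|)^4/n\big).$$
Integrating twice gives
$$\chi(0)-\chi(t)=e^{-Q}(1-\cos t)+O\big(t^2(1+|u|)^4/n\big).$$
Insert this in (5), and bound the omitted tail using $1-\cos t\le t^2/2$. We obtain
$$\mathbb E_PU=\bar F(0,\Sigma_P)-\bar F(\theta,\Sigma_P)+O(|\theta|^2/n).$$
By (3), this is nonnegative for large $n$. Hence $\phi$ is unbiased on $\mathcal P$ for all $n\ge n_0(p,\eta)$.

**Step 5: passage to the limit.** Let $p_n\to\infty$ and $\eta_n\to0$ slowly enough that $n\ge n_0(p_n,\eta_n)$ for all large $n$. Use the corresponding test, and use $\phi_n\equiv\alpha$ for the remaining $n$. Then $\sup|\phi_n-\psi_{p_n}|\to0$.

Under $P_0$, the nonnegative difference $n\widehat{\mathrm{WMMD}}{}^2-|S|^2$ has expectation $\mathbb E(\|\xi\|^2-|z|^2)\to0$. By the law of large numbers for trace-class operators, $\hat\Sigma$ converges almost surely in trace norm to the covariance of $\xi$. Therefore the law of $|G_{\hat\Sigma}|^2$ converges to that of $\|G\|^2$. The limit has a continuous distribution function, strictly increasing on $(0,\infty)$. It follows that $c_{p_n}(\hat\Sigma)\to q_\alpha(P_0)$. This proves part 1 under $P_0$, and contiguity transfers it to the alternatives.

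If $\mathbb E_P\xi\ne0$, then $|S|\to\infty$ in probability. The thresholds $c_p(\Sigma)$ are bounded above uniformly in $p$ and $\Sigma$, because $\mathbb E|G_\Sigma|^2\le4B^2$. This proves part 2. ∎

### A.2 Proof of Theorem 2

Fix $0<w<B_\lambda$. After exchanging the groups if necessary, the set $E=\{x:e(x)\le1/w\}$ has $\lambda(E)>0$. Define the signed measure
$$D(dx,dt,dy)=\lambda(dx\mid E)\,e(x)\,\delta_1(dt)\,\Delta_P(dy).$$
Its $(X,T)$ marginal is zero, $\|D\|\le\|\Delta_P\|/w$, and $\int Vf(Y)\,dD=\int f\,d\Delta_P$. So $Q=P-D$ has the same $(X,T)$ marginal as $P$, and $\int Vf(Y)\,dQ=0$ for all bounded $f$.

Let $P_0$ be the null with this $(X,T)$ marginal and with $Y\sim P_{Y^1}$ independent of $(X,T)$. Since $\Delta_P\le P_{Y^1}$, we have $D\le P_0/\lambda(E)$. For $0\le t\le\lambda(E)/2$, the measure $(1-t)P_0+tQ$ is therefore nonnegative. It is a null law with covariate law $\lambda$.

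The polynomial $t\mapsto\int\phi\,d\{(1-t)P_0+tQ\}^{\otimes n}$ equals $\alpha$ on an interval, and hence also at $t=1$. Both $P^{\otimes n}$ and $Q^{\otimes n}$ have total mass one, so
$$|\mathbb E_P\phi-\alpha|\le\tfrac12\|P^{\otimes n}-Q^{\otimes n}\|\le\tfrac12\{(1+\|D\|)^n-1\}\le\tfrac12\{e^{n\|\Delta_P\|/w}-1\}.$$
Let $w\uparrow B_\lambda$. ∎

### A.3 Proof of Proposition 1

Condition on block 0. Each step has size at most $1/A$, so $|W|\le1$. The signs are i.i.d. with some mean $u$, and they agree with probability
$$\Big(\frac{1+u}2\Big)^J+\Big(\frac{1-u}2\Big)^J\ge2^{1-J}.$$
Under a null, (1) makes each walk a martingale. Optional stopping gives $u=0$, and equality holds. This proves unbiasedness.

Assume (2). By Kolmogorov's inequality, the unstopped walk stays within $1/2$ of its mean up to time $N$, except with probability $4/A^2$. On that event it never falls below $-1/2$ and ends at or above $3/2$, so the stopped value exceeds $1-1/A$. Each sign is therefore negative with probability at most $4/A^2+1/(2A)\le2/A$. A union bound completes the proof. ∎

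### A.4 Proof of Theorem 3: upper bounds

We take $A$ large and then $\varepsilon=C\varepsilon^*$ with $C$ large. We may assume $\varepsilon\le2$, since otherwise there are no alternatives. This forces $n\ge J+1$. In this subsection we redefine $m=N/\sigma^2$ and $M=N/B$, which affects only constants. We identify $\Delta=\Delta_P$ with its density and suppose $\|\Delta\|_1\ge\varepsilon$.

**Binning.** Divide $[0,1]^d$ into $K=\kappa^d$ equal cubes $I_j$, where $\kappa$ is a multiple of $r=\lceil s\rceil$. Let $\Pi$ denote averaging over these cubes, and group them into larger cubes of $r^d$ cells each.

A polynomial of degree at most $r-1$ in each variable is determined by its averages on the $r^d$ cells of a group. In one dimension, $r$ vanishing averages force $r$ roots; the general case follows by tensor products. By equivalence of norms and scaling, $\|\Pi h\|_1\ge b\|h\|_1$ for every $h$ that is such a polynomial on each group, where $b=b(s,d)\in(0,1]$.

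Taylor expansion gives such an $h$ with $\|\Delta-h\|_\infty\lesssim\kappa^{-s}$. We can therefore choose $K\lesssim\varepsilon^{-d/s}$ so that $\bar\Delta=\Pi\Delta$ satisfies
$$\|\bar\Delta\|_1\ge2\varepsilon_0,\qquad\text{where }\varepsilon_0=b\varepsilon/4.$$

**The witness.** From block 0 compute
$$\hat\Delta_j=\frac KN\sum_iV_i\mathbf 1\{Y_i\in I_j\}.$$
The error $\zeta_j=\hat\Delta_j-\bar\Delta_j$ has mean zero and variance at most $v=K/m$. On $I_j$, let $f$ equal $\hat\Delta_j$ clipped to $[-\tau,\tau]$, and set
$$\tau=A(\varepsilon_0+v/\varepsilon_0),\qquad H=A(\sigma\sqrt N\|f\|_2+B\tau).$$
Then $H\ge AB\|f\|_\infty$, and the variance condition in (2) holds on $\mathcal P_s$. It remains to bound $\mu=\int f\,d\Delta=\int f\bar\Delta$ from below.

Let $\mathcal S$ be the union of the cells where $|\bar\Delta_j|\le\tau/2$. Define
$$a=\|\bar\Delta\mathbf 1_{\mathcal S}\|_2,\qquad \ell=\|\bar\Delta\mathbf 1_{\mathcal S^c}\|_1,\qquad\rho^2=a^2+\tau\ell.$$
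Since $a+\ell\ge2\varepsilon_0$ and $\tau\ge\varepsilon_0$, we have $\rho\ge\varepsilon_0$. Below we use $\mathbb E(|\zeta_j|-t)_+\le v/(4t)$ for $t>0$.

On $\mathcal S$, the clipping bias is at most $\mathbb E(|\zeta_j|-\tau/2)_+\le\varepsilon_0/(2A)$. Hence
$$\mathbb E\int_{\mathcal S}f\bar\Delta\ge a^2-\frac{a\varepsilon_0}{2A}.$$
Deleting the $i$th summand of the histogram changes this integral by at most $|V_i\bar\Delta(Y_i)|\mathbf 1_{\mathcal S}(Y_i)/N$. By the Efron–Stein inequality, its variance is at most $a^2/m$.

On a cell outside $\mathcal S$,
$$f\bar\Delta_j\ge|\bar\Delta_j|\{\tau/4-(|\zeta_j|-\tau/4)_+\},$$
and $\mathbb E(|\zeta_j|-\tau/4)_+\le v/\tau\le\tau/A^2$.

For $C$ large we have $\varepsilon_0\sqrt m\ge A$. Combining the two regions gives
$$\mathbb E(\rho^2/4-\mu)_+\le\frac{a\varepsilon_0}{2A}+\frac a{\sqrt m}+\frac{\tau\ell}{A^2}\le\frac{2\rho^2}A.$$
Also $\mathbb E\|f\|_2^2\le a^2+v+\tau^2\operatorname{vol}(\mathcal S^c)\le2\rho^2+v$. By Markov's inequality, with probability at least $1-17/A$,
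$$\mu\ge\rho^2/8\qquad\text{and}\qquad\|f\|_2^2\le A(2\rho^2+v).\tag{6}$$

**Part 1.** On the event (6),
$$\frac{2H}{N\rho^2}\le3A^2\Big(\frac1{\varepsilon_0\sqrt m}+\frac{\sqrt K}{m\varepsilon_0^2}+\frac1{M\varepsilon_0}+\frac K{mM\varepsilon_0^3}\Big).\tag{7}$$
Since $K\lesssim\varepsilon^{-d/s}$, the right side is at most $1/8$ when $C$ is large. Thus (2) holds. By Proposition 1, the test is unbiased on $\mathcal P$ and has power at least $1-(17+2J)/A\ge1-\beta$.

**Part 2.** Use the same witness with $\varepsilon=Cm^{-2s/(4s+d)}$. Reject if the mean of $Vf(Y)$ in block 1 exceeds $\|f\|_2/\sqrt{\alpha m}$. Chebyshev's inequality gives level $\alpha$ on $\mathcal P_s$.

Only the first two terms of (7) are needed to obtain $\mu\ge2A\|f\|_2/\sqrt m$ on the event (6). For $A\ge\alpha^{-1/2}$, the threshold is then at most $\mu/2$. A second application of Chebyshev's inequality gives power at least $1-17/A-1/A^2\ge1-\beta$. ∎

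### A.5 Proof of Theorem 3: lower bounds

**The alternatives.** Let $h$ be smooth and compactly supported in $(0,1)^d$, with $\int h=0$ and $\int|h|=1$. Put $L=\|h\|_\infty$. For small $\varepsilon$, divide the cube into $K\asymp\varepsilon^{-d/s}$ equal cells. Let $h_j$ be the copy of $h$ fitted to cell $j$, with its height unchanged. For $\theta\in[-1,1]^K$, put
$$\Delta_\theta=\varepsilon\sum_j\theta_jh_j.$$
With a small enough constant in $K$, these functions lie in the Hölder ball. For $\theta\in\{\pm1\}^K$, we have $\|\Delta_\theta\|_1=\varepsilon$.

Set
$$\pi=\max\{L\varepsilon,\ \sigma^2/(8B)\},\qquad w=\sigma^2/(8\pi).$$
For $L\varepsilon\le1/2$ we have $\pi\le1/2$ and $2\le w\le B$. Under $P_0$, draw $X$ from points $x_2,x_w,x_B$ with propensities $1/2,1/w,1/B$, using probabilities $1-\pi-1/B$, $\pi$ and $1/B$ respectively. The points need not be distinct. Let $Y$ be uniform and independent of $(X,T)$. Define
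$$G_j=\delta_{(x_w,1)}\otimes\frac{\varepsilon h_j(y)}w\,dy,\qquad D_j=\delta_{(x_B,1)}\otimes\frac{\varepsilon h_j(y)}B\,dy,$$
$$P_\theta=P_0+\sum_j\theta_jG_j,\qquad Q_\theta=P_\theta-\sum_j\theta_jD_j.$$

Since $L\varepsilon\le\pi$, each $P_\theta$ is a probability law in $\mathcal P$, with counterfactual difference $\Delta_\theta$. For $0\le t\le1/B$, the measure $P_0+t(Q_\theta-P_0)$ is a null probability law. For all these laws, the density of $\mathbb E[V^2;Y\in dy]$ is at most
$$4+2\pi w+2=6+\sigma^2/4\le\sigma^2,$$
so they belong to $\mathcal P_s$.

Let $\theta$ be uniform on $\{\pm1\}^K$, and let $\bar\phi=\mathbb E_\theta\mathbb E_{P_\theta}\phi$ be the average power. Write $\varepsilon_1,\varepsilon_2,\varepsilon_3$ for the three terms defining $\varepsilon^*$, in order. Each is at most one.

**Tests of level $\alpha$.** The likelihood ratios of $P_\theta$ and $P_{\theta'}$ have inner product $1+\langle\Delta_\theta,\Delta_{\theta'}\rangle/(\pi w)$ in $L^2(P_0)$. For independent $\theta,\theta'$, it follows that
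$$1+\chi^2\big(\mathbb E_\theta P_\theta^{\otimes n},P_0^{\otimes n}\big)\le\mathbb E\exp\Big(\frac{8m\varepsilon^2\|h\|_2^2}K\sum_j\theta_j\theta_j'\Big)\le\exp\Big(\frac{32\|h\|_2^4m^2\varepsilon^4}K\Big).$$
At $\varepsilon=c\varepsilon_1$, the divergence tends to zero with $c$. So $\bar\phi<1-\beta$ for small $c$. This proves the lower bound in part 2, and in part 1 when $\varepsilon^*=\varepsilon_1$.

After rejection sampling, the retained treated outcomes have sub-probability density $(1+\Delta_\theta)/B$, and the rest of the law does not depend on $\theta$. The same calculation, with $\pi w$ replaced by $B$, proves part 3.

**Exact tests.** As in A.2, the polynomial $t\mapsto\int\phi\,d\{P_0+t(Q_\theta-P_0)\}^{\otimes n}$ is constant. Hence $\int\phi\,dQ_\theta^{\otimes n}=\alpha$, and
$$|\bar\phi-\alpha|\le\big\|\mathbb E_\theta(Q_\theta^{\otimes n}-P_\theta^{\otimes n})\big\|.\tag{8}$$
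Put
$$x=n\|G_j\|=\frac{n\varepsilon}{Kw},\qquad y=n\|D_j\|=\frac{M\varepsilon}K\le x,\qquad z=\min(1,x).$$

We claim that for every $O\subseteq\{1,\dots,K\}$ and $n'\le n$,
$$\Big\|\mathbb E_\theta\Big[\prod_{j\in O}\theta_j\;P_\theta^{\otimes n'}\Big]\Big\|\le z^{|O|}.\tag{9}$$
The norm is clearly at most one. The expectation is also an average, over points of $[-1,1]^K$, of the mixed derivative of $P_\theta^{\otimes n'}$ in the coordinates $O$. This follows by applying $\{F(1)-F(-1)\}/2=\frac12\int_{-1}^1F'$ in each of those coordinates. Since $P_\theta$ is affine in $\theta$ and is a probability law throughout the cube, the derivative has norm at most $x^{|O|}$. This proves (9).

Expand $Q_\theta^{\otimes n}=(P_\theta-\sum_j\theta_jD_j)^{\otimes n}$. The number of terms containing each $D_j$ exactly $r_j$ times is at most $\prod_jn^{r_j}/r_j!$. For each such term, apply (9) with $O=\{j:r_j\text{ is odd}\}$. Summing over all nonzero $(r_1,\dots,r_K)$, we obtain from (8)
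$$|\bar\phi-\alpha|\le(\cosh y+z\sinh y)^K-1.$$
The base is at most $e^y$. It is also at most $(1+xy)\cosh y\le e^{xy+y^2/2}\le e^{3xy/2}$. Therefore
$$|\bar\phi-\alpha|\le\exp\Big(\min\Big\{M\varepsilon,\ \frac{3M\varepsilon^2}{2K}\cdot\frac nw\Big\}\Big)-1.\tag{10}$$

Take $\varepsilon=c\varepsilon^*$ with $c\le1$. If $\varepsilon^*=\varepsilon_3$, the exponent in (10) is at most $c$.

If $\varepsilon^*=\varepsilon_2$, then $\varepsilon_2^{3+d/s}=1/(mM)$ and $\varepsilon_2^{4+d/s}\ge\varepsilon_1^{4+d/s}=m^{-2}$. These imply $M\le m\varepsilon_2$, so
$$n/w=\max\{8Lm\varepsilon,\ M\}\lesssim m\varepsilon_2.$$
The exponent in (10) is then at most a constant times
$$mM\varepsilon_2\,\varepsilon^{2+d/s}=c^{2+d/s}.$$

In either case $\bar\phi<1-\beta$ for small $c$. Unbiased tests on $\mathcal P_s$ are exact by Section 2.1, so the bound applies to them as well. This completes part 1. ∎
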